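\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bEdge}{\boldsymbol{E}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bT}{\mathsf{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Exa}{Example}
\newcommand{\qedsymb}{\hfill\ensuremath{\blacksquare}}
\allowdisplaybreaks

\title{A Short Proof of Truth Learning in Community Structured Graphs}
\author{Claude}
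\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive social learning lets different communities of a network favor
different hypotheses. Shumovskaia, Kayaalp, and Sayed quantified this effect
over a stochastic block model by computing the expected steady-state
log-belief ratios up to an error $O(n^{-1/3})$, where $n$ is the community
size. In this work, we derive their formula from a single application of
Jensen's inequality. The argument needs no tail bounds, no counting of
self-intersecting paths, and no truncation of series. It improves the error to
an explicit $O(1/n)$ term and applies to unequal communities as well. We also
give a direct proof, valid for every network size, of their condition for each
community to favor its own truth.
\end{abstract}

\begin{IEEEkeywords}
Social learning, adaptive learning, stochastic block model, mean-field
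approximation, Jensen's inequality.
\end{IEEEkeywords}

\section{Introduction and Related Work}

Social learning~\cite{jadbabaie,nedic,lalitha} describes agents that test
hypotheses by combining private observations with the beliefs of their
neighbors. Over a strongly connected graph, the classical update rules lead to
agreement, even if different agents observe different states of nature. The
adaptive social learning (ASL) strategy~\cite{bordignon} discounts old
information through a step-size $\delta$. Since information from distant
agents is old when it arrives, ASL leaves room for lasting disagreement.

The work~\cite{source} makes this precise for a Stochastic Block Model (SBM)
with two communities. Its main result~\cite[Theorem 1]{source} is a formula
for the expected log-belief ratios of symmetric communities, and a companion
result~\cite[Theorem 2]{source} determines their signs for asymmetric
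communities. The obstacle is that the same random combination matrix $\bA$ is
used at every iteration, so one must evaluate $\bE\bA^t$ rather than
$(\bE\bA)^t$. The proof in~\cite{source} estimates inverse binomial moments by
large deviations, counts paths with repeated edges, and truncates a series to
the range of $t$ where these estimates apply.

Similar questions arise for other linear dynamics over random graphs. One line
of work establishes concentration around a mean-field model, as
in~\cite{avrachenkov} for personalized PageRank and
in~\cite[Theorem 3.1]{andreou} for opinions over directed block models. The
latter gives an error of order $\sqrt{\log n/n}$ over dense graphs. Such
results control the fluctuations of the graph, which a statement about
expectations does not require.

Closer to our approach are two works that expand expected matrix powers over
paths. For Erd\H{o}s--R\'enyi graphs, the work~\cite[Lemmas 4.2--4.5]{gutierrez}
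conditions on the edges of a path, bounds inverse moments of the degrees from
both sides, and treats paths with and without repeated nodes separately. For a
directed block model, the work~\cite[Lemma 7]{bianchi} evaluates the
contribution of cycle-free paths of length $t\ll\sqrt n$ with relative error
$O(t^2/n)$.

We use the same expansion and the same conditioning. Jensen's inequality also
appears in~\cite[Appendix A]{source}, as the easy half of a two-sided estimate
for one inverse moment. Our observation is that the easy half is enough.
Applied to a whole path, it gives a lower bound that holds whether or not the
path intersects itself. The matching upper bound then follows because the
columns of a stochastic matrix add up to one, by the standard minorization
argument for Markov chains.

Our contributions are the following:
\begin{enumerate}
\item In Section~\ref{sec:properties}, we give an entrywise lower bound on
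$\bE\bA^t$ for all $t$. It is the only probabilistic estimate behind the main
result.
\item In Section~\ref{sec:truth}, we recover~\cite[Theorem 1]{source} with a
smaller, explicit error and without requiring symmetry. We also
prove~\cite[Theorem 2]{source} for all community sizes, whereas the original
argument takes the sizes to be sufficiently large.
\end{enumerate}
The proofs do not rely on any result from the cited works.

\section{Social Learning Model}

We adopt the setting of~\cite{source}. A finite set of agents $\mathcal N$
decides between hypotheses $\theta_0$ and $\theta_1$. Agent $k$ gives weight
$\bA_{\ell k}\geq0$ to agent $\ell$, and the matrix $\bA$ is left-stochastic,
meaning that each of its columns adds up to one. This matrix is drawn once,
before learning starts.

At time $i$, agent $k$ observes $\bzeta_{k,i}\sim L_k(\cdot|\theta_k^\star)$,
where $\theta_k^\star$ is its own true hypothesis. The observations are i.i.d.\
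over time and independent of the graph. Starting from fixed positive beliefs,
the ASL strategy~\cite{bordignon} iterates
\begin{align}
\bpsi_{k,i}(\theta)&\propto
 L_k^\delta(\bzeta_{k,i}|\theta)\,\bmu_{k,i-1}^{1-\delta}(\theta),
 \label{eq:adapt}\\
\bmu_{k,i}(\theta)&\propto
 \prod_{\ell\in\mathcal N}\bpsi_{\ell,i}(\theta)^{\bA_{\ell k}},
 \label{eq:combine}
\end{align}
where $\delta\in(0,1)$. Let $\bx_i$ and $\bnu_i$ be the vectors with entries
\begin{align}
[\bx_i]_k\triangleq\log\frac{\bmu_{k,i}(\theta_0)}{\bmu_{k,i}(\theta_1)},
\quad
[\bnu_i]_k\triangleq
\log\frac{L_k(\bzeta_{k,i}|\theta_0)}{L_k(\bzeta_{k,i}|\theta_1)},
\end{align}
and suppose that $\bnu_i$ has a finite mean $v$.
Then~\eqref{eq:adapt}--\eqref{eq:combine} read
$\bx_i=\bA^\bT(\delta\bnu_i+(1-\delta)\bx_{i-1})$. With the geometric weights
$w_t\triangleq\delta(1-\delta)^{t-1}$, this gives
\begin{align}
\bx_i=(1-\delta)^i(\bA^i)^\bT\bx_0
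 +\sum_{t=1}^{i}w_t(\bA^t)^\bT\bnu_{i+1-t}.
\end{align}
Reversing the order of $\bnu_1,\dots,\bnu_i$ does not change the distribution.
Hence $\bx_i$ converges in distribution to the vector of steady-state
log-belief ratios $\brho\triangleq\sum_{t\geq1}w_t(\bA^t)^\bT\bnu_t$. The
series converges absolutely in $L^1$, so
\begin{align}\label{eq:series}
\bE\brho=\sum_{t=1}^\infty w_t\,(\bE\bA^t)^\bT v.
\end{align}
The expectation is over both the graph and the observations. The entry
$\brho_k$ is written $\brho_k(\theta_0,\theta_1)$ in~\cite{source}.

\section{Stochastic Block Model}

The agents form two communities $\C_0$ and $\C_1$ of sizes $n_0,n_1\geq1$,
with true hypotheses $\theta_0$ and $\theta_1$, respectively. The entries
$\bEdge_{\ell k}$ of the adjacency matrix, including the diagonal ones, are
independent Bernoulli variables with means
\begin{align}
P_{\ell k}=
\begin{cases}
p_c,&\ell\in\C_c,\ k\in\C_c,\\
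q_c,&\ell\in\C_c,\ k\notin\C_c,
\end{cases}
\qquad c\in\{0,1\},
\end{align}
where $q_0,q_1<\min\{p_0,p_1\}$. The weights follow the averaging rule:
\begin{align}
\bA_{\ell k}=\frac{\bEdge_{\ell k}}{\bD_k},\qquad
\bD_k\triangleq\sum_{\ell\in\mathcal N}\bEdge_{\ell k}.
\end{align}
This rule is undefined when $\bD_k=0$. In that case the agent keeps its own
belief, i.e., $\bA_{kk}=1$.\footnote{As in the SBM calculations
of~\cite{source}, we do not condition on connectivity. Since
$\bE[\brho_k|\bEdge]\in[-d_1,d_0]$ under Assumption~\ref{asm}, conditioning on
a graph event of probability $1-\varepsilon$ changes $\bE\brho_k$ by at most
$(d_0+d_1)\varepsilon$. For strong connectivity and fixed positive edge
probabilities, $\varepsilon$ is exponentially small in $|\mathcal N|$.}

\begin{Asm}[\bf Equal informativeness within communities]\label{asm}
There are finite constants $d_0,d_1$ such that
$D_{\textup{KL}}\big(L_k(\theta_c)\,\|\,L_k(\theta_{1-c})\big)=d_c$ for all
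$k\in\C_c$.\qedsymb
\end{Asm}

\noindent In other words, $v$ equals $d_0$ on $\C_0$ and $-d_1$ on $\C_1$.
Consequently, for every left-stochastic matrix $M$ and every agent $k$,
\begin{align}\label{eq:range}
-d_1\leq[M^\bT v]_k\leq d_0.
\end{align}

\subsection{SBM Network Properties}\label{sec:properties}

The expected degree $\overline D_k\triangleq\bE\bD_k$ equals $r_c$ on $\C_c$,
where
\begin{align}
r_0\triangleq p_0n_0+q_1n_1,\qquad r_1\triangleq q_0n_0+p_1n_1.
\end{align}
Let $r\triangleq\min\{r_0,r_1\}>0$. We compare $\bA$ with the deterministic
left-stochastic matrix $\overline A$ defined by
$\overline A_{\ell k}\triangleq P_{\ell k}/\overline D_k$.

\begin{Lem}[\bf Lower bound on expected powers]\label{lem}
For every integer $t\geq1$, it holds entrywise that
\begin{align}\label{eq:lower}
\bE\bA^t\geq\left(1+\frac tr\right)^{-t}\overline A^{\,t}.
\end{align}
\end{Lem}
\begin{proof}
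See Appendix~\ref{apx:lem}.
\end{proof}

\noindent The reason is that forcing the $t$ edges of a path to be present
raises each expected degree by at most $t$, and the remaining randomness in
the degrees can only increase the expected weight of the path.

\subsection{Truth Learning}\label{sec:truth}

Under $\overline A$, an agent in $\C_c$ gives total weight $\alpha_c$ to the
other community, where
\begin{align}
\alpha_0\triangleq\frac{q_1n_1}{r_0},\qquad
\alpha_1\triangleq\frac{q_0n_0}{r_1}.
\end{align}
Let $z$ be the vector equal to $\alpha_0$ on $\C_0$ and to $-\alpha_1$ on
$\C_1$, and let
\begin{align}
\lambda\triangleq1-\alpha_0-\alpha_1
=\frac{n_0n_1(p_0p_1-q_0q_1)}{r_0r_1}\in(0,1].
\end{align}

\begin{Thm}[\bf Expected log-belief ratios]\label{thm:main}
For every $\delta\in(0,1)$ and every agent $k$,
\begin{align}\label{eq:error}
|\bE\brho_k-m_k|\leq\frac{2(d_0+d_1)}{\delta^2r},
\end{align}
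where
\begin{align}\label{eq:m}
m\triangleq v-\frac{d_0+d_1}{1-(1-\delta)\lambda}\,z.
\end{align}
In particular, if $n_0=n_1=n$, $p_0=p_1=p$, and $q_0=q_1=q$, then
\begin{align}\label{eq:symmetric}
\bE\brho_k=\frac{d_0-d_1}2
\pm\frac12\,\frac{\delta(d_0+d_1)(p-q)}{p+q-(1-\delta)(p-q)}+e_k,
\end{align}
with the plus sign on $\C_0$, the minus sign on $\C_1$, and
\begin{align}
|e_k|\leq\frac{2(d_0+d_1)}{\delta^2(p+q)\,n}.
\end{align}
\end{Thm}
\begin{proof}
See Appendix~\ref{apx:main}.
\end{proof}

\begin{Rem}
Expression~\eqref{eq:symmetric} is~\cite[Theorem 1]{source}, with the error
for fixed parameters improved from $O(n^{-1/3})$ to $O(1/n)$. The parameters
$\delta,p,q$ may also vary with $n$, and the error vanishes whenever
$\delta^2r\to\infty$. We make no claim that it vanishes when the expected
degrees stay bounded.\qedsymb
\end{Rem}

We now turn to the signs of the log-belief ratios. For a large step-size they
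are decided by the first term of~\eqref{eq:series}, so no approximation is
needed.

\begin{Thm}[\bf Truth learning for communities of any size]\label{thm:sign}
Suppose that
\begin{align}\label{eq:gaps}
\begin{split}
g_0&\triangleq p_0n_0d_0-q_1n_1d_1>0,\\
g_1&\triangleq p_1n_1d_1-q_0n_0d_0>0,
\end{split}
\end{align}
and define
\begin{align}
\delta_0\triangleq\max_{c\in\{0,1\}}
\frac{(1+r_c)\,d_{1-c}}{g_c+(1+r_c)\,d_{1-c}}.
\end{align}
Then $\delta_0\in(0,1)$, and every $\delta\in(\delta_0,1)$ yields
$\bE\brho_k>0$ on $\C_0$ and $\bE\brho_k<0$ on $\C_1$.
\end{Thm}
\begin{proof}
See Appendix~\ref{apx:sign}.
\end{proof}

\noindent This establishes~\cite[Theorem 2]{source}. For large networks,
Theorem~\ref{thm:main} also identifies the exact threshold on the step-size.

\begin{Rem}
Assume~\eqref{eq:gaps} and let $\Delta\triangleq\alpha_0d_1-\alpha_1d_0$.
By~\eqref{eq:m},
\begin{align}
\big(1-(1-\delta)\lambda\big)m_k=
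\begin{cases}
\delta\lambda d_0-\Delta,&k\in\C_0,\\
-\delta\lambda d_1-\Delta,&k\in\C_1.
\end{cases}
\end{align}
Thus $m$ has the desired signs exactly when
\begin{align}
\delta>\delta^\star\triangleq
\frac1\lambda\max\left\{\frac{\Delta}{d_0},\,-\frac{\Delta}{d_1}\right\}.
\end{align}
Let the sizes grow in a fixed ratio, with the other parameters fixed, so that
the two values of $m$ do not change. By~\eqref{eq:error}, any
$\delta>\delta^\star$ eventually gives both communities the correct sign, and
any $\delta<\delta^\star$ eventually fails for one of them.

In this notation, the large-network thresholds
of~\cite[Appendix D]{source} are $|\Delta|/(\lambda\alpha_c(d_0+d_1))$, with
$c=0$ if $\Delta>0$ and $c=1$ if $\Delta<0$. They exceed $\delta^\star$,
because~\eqref{eq:gaps} is equivalent to $\alpha_c(d_0+d_1)<d_c$ for $c=0,1$.
These sufficient conditions are therefore recovered as well.\qedsymb
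\end{Rem}

\begin{Exa}
Take the parameters of~\cite[Example 1]{source}: $d_0=0.035$, $d_1=0.04$,
$p_0=p_1=0.8$, $q_0=q_1=0.2$, and sizes in the ratio $10:8$. Then
$\lambda=25/42$ and $\Delta=-1/600$, so the large-network threshold is
$\delta^\star=0.07$, compared with the sufficient value $0.15$ reported there.
For the finite network with $n_0=10$ and $n_1=8$, Theorem~\ref{thm:sign}
guarantees the correct signs for $\delta>0.6625$.
\end{Exa}

\section{Conclusions}

This work gave an elementary derivation of the expected steady state of
adaptive social learning over two communities. Convexity bounds the expected
powers of the combination matrix from below, and stochasticity turns this bound
into a two-sided estimate. The resulting error is inversely proportional to the
smallest expected degree. Like the theorems of~\cite{source}, our results
concern averages over the graph and the observations. Guarantees for a single
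realization of the graph call for concentration results such as those
of~\cite{andreou}.

\appendices

\section{Proof of Lemma~\ref{lem}}\label{apx:lem}

Fix any sequence of agents $k_0,\dots,k_t$, with repetitions allowed. We claim
that
\begin{align}\label{eq:path}
\bE\prod_{s=1}^t\bA_{k_{s-1}k_s}
\geq\prod_{s=1}^t\frac{P_{k_{s-1}k_s}}{\overline D_{k_s}+t}.
\end{align}
We may assume that the right-hand side is positive. Let $\omega$ be the event
that all the edges $(k_{s-1},k_s)$ are present. Since distinct edges are
independent,
\begin{align}\label{eq:two}
\bP(\omega)\geq\prod_{s=1}^tP_{k_{s-1}k_s},\qquad
\bE[\bD_{k_s}|\,\omega]\leq\overline D_{k_s}+t.
\end{align}
Indeed, a repeated edge only adds factors at most one to the product, while
conditioning on $\omega$ sets at most $t$ entries of $\bEdge$ to one and leaves
the distribution of the others unchanged. The function
$1/(y_1\cdots y_t)=\exp(-\sum_s\log y_s)$ is convex on $(0,\infty)^t$, so
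Jensen's inequality gives
\begin{align}
\bE\prod_{s=1}^t\bA_{k_{s-1}k_s}
&=\bP(\omega)\,
 \bE\left[\prod_{s=1}^t\frac1{\bD_{k_s}}\;\middle|\;\omega\right]\nonumber\\
&\geq\bP(\omega)\prod_{s=1}^t\frac1{\bE[\bD_{k_s}|\,\omega]}.
\end{align}
Together with~\eqref{eq:two}, this proves~\eqref{eq:path}. Each factor on the
right of~\eqref{eq:path} is at least $\overline A_{k_{s-1}k_s}/(1+t/r)$.
Summing over $k_1,\dots,k_{t-1}$ yields entry $(k_0,k_t)$
of~\eqref{eq:lower}.\qedsymb

\section{Proof of Theorem~\ref{thm:main}}\label{apx:main}

Let $\gamma_t\triangleq(1+t/r)^{-t}$, so that
$1>\gamma_t\geq e^{-t^2/r}\geq1-t^2/r$. Both $\bE\bA^t$ and
$\overline A^{\,t}$ are left-stochastic. Lemma~\ref{lem} therefore says that
\begin{align}
\bE\bA^t=\gamma_t\overline A^{\,t}+(1-\gamma_t)R_t
\end{align}
for some left-stochastic $R_t$. Applying~\eqref{eq:range} to $R_t$ and
$\overline A^{\,t}$, we get
\begin{align}\label{eq:term}
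\big\|(\bE\bA^t-\overline A^{\,t})^\bT v\big\|_\infty
&=(1-\gamma_t)\big\|(R_t-\overline A^{\,t})^\bT v\big\|_\infty\nonumber\\
&\leq(d_0+d_1)\,\frac{t^2}{r}.
\end{align}

Next, the definitions of $\alpha_0$ and $\alpha_1$ give
$\overline A^\bT v=v-(d_0+d_1)z$ and $\overline A^\bT z=\lambda z$. Hence
\begin{align}
(\overline A^{\,t})^\bT v=v-(d_0+d_1)\sum_{s=0}^{t-1}\lambda^sz.
\end{align}
Since $\sum_{t>s}w_t=(1-\delta)^s$, it follows that
$\sum_{t\geq1}w_t(\overline A^{\,t})^\bT v=m$. Subtracting this identity
from~\eqref{eq:series} and using~\eqref{eq:term}, we obtain
\begin{align}
\|\bE\brho-m\|_\infty
\leq\frac{d_0+d_1}r\sum_{t=1}^\infty w_tt^2
=\frac{d_0+d_1}r\cdot\frac{2-\delta}{\delta^2},
\end{align}
which proves~\eqref{eq:error}.

In the symmetric case, $r=n(p+q)$, $\lambda=(p-q)/(p+q)$,
$z_k=\pm q/(p+q)$, and $v_k=\frac12(d_0-d_1)\pm\frac12(d_0+d_1)$. Writing
$Q\triangleq p+q-(1-\delta)(p-q)$, we find
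\begin{align}
m_k=\frac{d_0-d_1}2\pm\frac{d_0+d_1}2\cdot\frac{Q-2q}{Q}.
\end{align}
As $Q-2q=\delta(p-q)$, this is~\eqref{eq:symmetric}.\qedsymb

\section{Proof of Theorem~\ref{thm:sign}}\label{apx:sign}

Conditions~\eqref{eq:gaps} force $d_0,d_1>0$, so $\delta_0\in(0,1)$. Fix
$k\in\C_0$. For $\ell\in\C_c$, independence gives
\begin{align}
\bE\big[\bA_{\ell k}1_{\{\bD_k>0\}}\big]=P_{\ell k}h_c,\quad
h_c\triangleq\bE\frac1{1+\bD_k-\bEdge_{\ell k}},
\end{align}
where $h_c$ does not depend on the choice of $\ell\in\C_c$. By Jensen's
inequality, $h_0\geq1/(1+r_0)$. Moreover, pick $\ell\in\C_0$ and
$\ell'\in\C_1$, and let
$\bS\triangleq\bD_k-\bEdge_{\ell k}-\bEdge_{\ell'k}$. Since $\bS$ is
independent of these two edges and $q_1<p_0$,
\begin{align}
h_0=\bE\frac1{1+\bS+\bEdge_{\ell'k}}
\geq\bE\frac1{1+\bS+\bEdge_{\ell k}}=h_1.
\end{align}
On the event $\bD_k=0$ we have $[\bA^\bT v]_k=d_0>0$. Therefore
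\begin{align}
\bE[\bA^\bT v]_k&\geq p_0n_0d_0h_0-q_1n_1d_1h_1\nonumber\\
&\geq g_0h_0\geq\frac{g_0}{1+r_0}.
\end{align}
We use this bound for the term $t=1$ of~\eqref{eq:series},
and~\eqref{eq:range} for the remaining terms:
\begin{align}
\bE\brho_k\geq\frac{\delta g_0}{1+r_0}-(1-\delta)d_1.
\end{align}
The right-hand side is positive for $\delta>\delta_0$. Exchanging the labels
$0$ and $1$ changes the sign of $\brho$ and proves the claim for
$\C_1$.\qedsymb

\end{document}
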